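# Prediction evaluation via repeated random partitions: an empirical Bernstein inequality for bounded scores and its sharp exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene signatures are often evaluated by repeatedly partitioning the subjects into training and testing sets and averaging the test results. Signatures from different partitions can have little in common, whereas limit theorems for cross validation require a stable or convergent learner. We show that disagreement between the fits can be converted into precision. For independent subjects, bounded scores and an arbitrary learner, we prove a finite sample Bernstein inequality for the difference between the average test score and the average true performance of the fitted rules. Its variance term is observable, never exceeds that of a single partition, and can be smaller by an arbitrarily large factor.

Suppose that the training fraction is fixed, the scores have mean square at most one, and two fits give the same held-out subject scores with mean product at most $c$. In the moderate deviation range, an error of $t$ single-partition standard errors then has worst-case probability $\exp\{-(1+o(1))\Psi(c)t^2/2\}$. The function $\Psi$ is explicit, with $\Psi(1)=1$ and $\Psi(0+)=\infty$. When $c$ exceeds the training fraction, we exhibit a Gaussian model in which this exponent is optimal among all tests that are valid for every learner and see only the scores of subexponentially many preselected partitions. Applications include confidence intervals and a finite sample test of independence between gene expressions and censored outcomes.

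**Keywords** Censored data; Cross validation; Empirical Bernstein inequality; High dimensional data; Logrank statistic; Stability

## 1 Introduction

In microarray prognostic studies, an independent validation cohort is rarely at hand. Investigators instead partition their subjects at random, build a signature on one part, test it on the other, and repeat. The selected genes can change greatly from one partition to the next (Michiels et al. 2005). It is thus important to know how much evidence the repeated tests carry when the learner is unstable.

Huang and Ma (2010) meet this problem in their study of bridge penalization for the accelerated failure time model. From 500 partitions they compute two summaries. The distribution of the logrank statistics measures prediction, and the occurrence indexes of the genes measure stability. The first is compared with a permutation counterpart by a Wilcoxon test. Because all the statistics come from one data set, that comparison has no level guarantee. The two summaries are also interpreted separately. We show that a measure of stability is what is needed to calibrate prediction.

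Earlier work follows two main lines. The first obtains a limit law under conditions on the learner. These include stability (Austern and Zhou 2020; Bayle et al. 2020), convergence of the fitted rule (Fava 2025), and convergence in law of the aggregated statistic (Guo and Shah 2025). The widely used correction of Nadeau and Bengio (2003) rests on an approximation to the correlation between partitions.

The second line allows every learner and guards against the worst case. Blum et al. (1999) show that cross validation is no worse than one hold-out set. Meinshausen et al. (2009) and Gasparin et al. (2025) combine dependent $p$-values. Nachum et al. (2025) construct learners for which cross validation improves on one hold-out set by at most a constant factor, and two recent preprints (arXiv:2612.41595; arXiv:2612.42377) determine sharp worst-case constants for its variance. These variance bounds do not adapt to the observed disagreement between fits.

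In this article, we assume only independent subjects and bounded scores, and prove an inequality that does adapt. The error of the repeated-partition average is controlled by the harmonic mean of an observable sequence of second moments. For a fixed training fraction and moderate deviations, we find the exact worst-case exponent given the two ends of this sequence. It is unbounded as the agreement between fits tends to zero. At perfect agreement it equals the exponent of a single partition, so observed stability does not justify the full-sample standard error in the tails.

The proof orders the subjects and forms a martingale, as in progressive and sequential validation (Blum et al. 1999; Luedtke and van der Laan 2016; Wager 2024). It removes the ordering by Jensen's inequality, as Hoeffding (1963) does for U-statistics. It also uses a scalar inequality of Fan et al. (2015), which underlies recent empirical Bernstein bounds (Howard et al. 2021; Waudby-Smith and Ramdas 2024; see Maurer and Pontil 2009 for an earlier bound). The step we add is to score each new subject by the average of all fits of the original training size that its predecessors can supply. This is subagging (Bühlmann and Yu 2002). It lowers the variance of the martingale and leaves the average over orderings unchanged. Our lower bounds show that the resulting exponent cannot be improved.

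The inequality is stated in Sect. 2. Computation and tuning are treated in Sect. 3, and gene signatures in Sect. 4. Optimality is established in Sect. 5. Limitations are discussed in Sect. 6, and the Appendix contains the proofs.

## 2 An inequality for repeated partitions

Let $W_i$ be the data of the $i$th subject, $i=1,\ldots,n$. Fix a training size $k\ge1$ and a testing size $m=n-k\ge1$. For a set $A$ of $k$ subjects and $i\notin A$, let $\ell_{A,i}$ be the score that the rule fitted on $W_A=(W_l,l\in A)$ receives on subject $i$. It may be a loss, a difference of losses, or a contribution to a test statistic. We assume the following.

(A1) $W_1,\ldots,W_n$ are independent.

(A2) $\ell_{A,i}$ is a measurable function of $W_A$ and $W_i$, which may depend on $(A,i)$, and $|\ell_{A,i}|\le K$.

Neither the dimension nor the learner is restricted. A randomized learner is covered by attaching an independent seed to each training set and conditioning on the seeds.

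Write "ave" for a uniform average, put $\mu_{A,i}=\mathrm E(\ell_{A,i}\mid W_A)$, and define
$$L=\operatorname*{ave}_{A,\ i\notin A}\ell_{A,i},\qquad R=\operatorname*{ave}_{A,\ i\notin A}\mu_{A,i}.$$
For identically distributed subjects and a loss function, $L$ is the leave-$m$-out cross validation error and $R$ is the mean risk of the fitted rules.

For a set $D$ of size $j\in\{k,\ldots,n-1\}$ and $i\notin D$, let
$$h_{D,i}=\operatorname*{ave}_{A\subseteq D,\ |A|=k}\ell_{A,i},\qquad v_j=\operatorname*{ave}_{|D|=j,\ i\notin D}h_{D,i}^2 .$$
Thus $v_j$ is the mean product of the scores that one subject receives from two fits whose training sets are drawn independently from a common pool of size $j$. By Jensen's inequality, $v_j$ is nonincreasing in $j$. Its two ends are
$$V=v_k,\qquad C=v_{n-1}.$$
Here $V$ is the mean square of all scores, and $C$ is the mean square of the subjects' average scores. The ratio $C/V$ measures agreement between fits.

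Let $\psi(\lambda)=\{-\log(1-K\lambda)-K\lambda\}/K^2$, which is close to $\lambda^2/2$ when $K\lambda$ is small. Sums over $j$ run from $k$ to $n-1$.

**Theorem 1** *Suppose that (A1) and (A2) hold.*

- **i.** *For any constants $\lambda_j\in[0,1/K)$,*
$$\mathrm E\exp\Big[\sum_j\{\lambda_j(L-R)-\psi(\lambda_j)v_j\}\Big]\le1. \tag{1}$$
- **ii.** *For any constants $u>0$ and $b_j>0$,*
$$P(L-R\ge u,\ v_j\le b_j\text{ for all }j)\le\exp\Big\{-\sum_j\frac{u^2}{2(b_j+Ku)}\Big\}. \tag{2}$$

Changing the sign of the scores gives the same bounds for $R-L$. The variance term in (2) corresponds to $(\sum_j1/v_j)^{-1}$, which lies between $C/m$ and the single-partition value $V/m$.

The next result needs only $V$ and $C$, both of which can be estimated from ordinary independent partitions. For $m\ge2$, put
$$\rho_j=\frac{k(n-1-j)}{j(m-1)}.$$

**Theorem 2** *Suppose that (A1) and (A2) hold and $m\ge2$. Then $v_j\le\rho_jV+(1-\rho_j)C$ for every data set. Consequently, for constants $u,v>0$ and $c\in(0,1]$,*
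$$P(L-R\ge u,\ V\le v,\ C\le cv)\le\exp\Big\{-\sum_j\frac{u^2}{2[v\{c+(1-c)\rho_j\}+Ku]}\Big\}. \tag{3}$$

Let $k/n\to\tau\in(0,1)$ and $\theta=1-\tau$. By convergence of Riemann sums, $m^{-1}\sum_j\{c+(1-c)\rho_j\}^{-1}$ tends to
$$\Psi(c)=\int_\tau^1\frac{s\,ds}{(c-\tau)s+\tau(1-c)}=\frac{\theta}{c-\tau}-\frac{\tau(1-c)}{(c-\tau)^2}\log\frac c\tau, \tag{4}$$
where $\Psi(\tau)=(1+\tau)/(2\tau)$. With $v=1$, $u=t/\sqrt m$ and $Ku\to0$, the bound (3) becomes $\exp\{-(1+o(1))\Psi(c)t^2/2\}$.

The function $\Psi$ is continuous and decreasing, $\Psi(1)=1$, and $\Psi(c)\sim\tau^{-1}\log(1/c)$ as $c\to0$. For the fraction $\tau=2/3$ used by Huang and Ma (2010), its values at $c=2/3$, $0.3$, $0.1$ and $0.01$ are 1.25, 1.86, 2.96 and 5.92. One may read $m\Psi(c)$ as an effective testing sample size. It can exceed $n$.

## 3 Computation

### 3.1 Computational algorithm

The quantities above average over all partitions. A finite number can be used with no loss of validity. Fix the $\lambda_j$, not all zero, and let $\lambda_+=\sum_j\lambda_j$ and $\psi_+=\sum_j\psi(\lambda_j)$. Let $m\ge2$, write $L_A=m^{-1}\sum_{i\notin A}\ell_{A,i}$, and proceed as follows.

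1. Draw two training sets and compute a statistic $T$ by one of two schemes.

   *Independent pairs.* Draw $A$ and $A'$ independently and uniformly. Set
$$T=\lambda_+L_A-\sum_j\psi(\lambda_j)\Big\{\frac{\rho_j}{m}\sum_{i\notin A}\ell_{A,i}^2+\frac{(1-\rho_j)n}{m^2}\sum_{i\notin A\cup A'}\ell_{A,i}\ell_{A',i}\Big\}.$$

   *Pooled pairs.* Draw $j$ with probability $\psi(\lambda_j)/\psi_+$, then a uniform set $D$ of size $j$, and then $A$ and $A'$ independently and uniformly within $D$. Set
$$T=\lambda_+L_A-\frac{\psi_+}{n-j}\sum_{i\notin D}\ell_{A,i}\ell_{A',i}.$$

2. Repeat Step 1 independently with the same scheme to obtain $T_1,\ldots,T_B$.

3. Compute $e_B=\prod_{b=1}^B(1+T_b/B)$.

In both schemes $|T|\le\Gamma=K\lambda_++(n/m)K^2\psi_+$. Let $\mathrm E^*$ denote expectation over the partitions given the data.

**Proposition 1** *Suppose that (A1) and (A2) hold and $B\ge2\Gamma$. Then $\mathrm E\{e_B\exp(-\lambda_+R)\}\le1$, and*
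$$\mathrm E^*|\log e_B-\mathrm E^*T|\le(\mathrm E^*T^2/B)^{1/2}+\mathrm E^*T^2/B .$$

By Markov's inequality, $\lambda_+^{-1}\log(\alpha e_B)$ is a lower confidence bound for $R$ with coverage at least $1-\alpha$. If $R=0$ under a null hypothesis, rejecting when $e_B\ge1/\alpha$ gives a test of level $\alpha$.

### 3.2 Tuning parameter selection

The $\lambda_j$ may not depend on the data, but a union bound over a small grid removes the need to choose them. We state the resulting interval for exact averages over all partitions.

Let $s_j=v_j-L^2$ and $x=\log\{2(1+\lceil\log_2m\rceil)^2/\alpha\}$, where $0<\alpha<1$. Define
$$\Delta=1\wedge\min_r\Big\{4\sqrt{\frac{s_{n-1-r}\,x}{r}}+\frac{3x}{r}\Big\},$$
where $r$ ranges over the numbers $1,2,4,\ldots$ not exceeding $m-1$.

**Theorem 3** *Suppose that (A1) and (A2) hold, $m\ge2$, and the scores lie in $[0,1]$.*

- **i.** *$P(|L-R|\le\Delta)\ge1-\alpha$.*
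- **ii.** *Suppose also that the subjects are identically distributed and that $\ell_{A,i}=f(W_A,W_i)$ for one function $f$ symmetric in the training subjects. Let $\bar V=\operatorname{var}(\ell_{A,i})$, and let $\bar C=\operatorname{var}(h_{D,i})$ for $|D|=n-1$. If $\bar C>0$ and $G=\log(e\bar V/\bar C)$, then*
$$\mathrm E\Delta\le14\sqrt{\frac{\bar C\,G\,x}{m}}+\frac{12\,G\,x}{m}.$$

Thus the hold-out variance $\bar V$ is replaced by $\bar C\log(e\bar V/\bar C)$, which is never larger. For unstable learners this gain is far greater than the logarithmic gain in Theorem 2.

An example shows that the logarithm reflects real variability. Let the $W_i$ be independent random signs, fix $d\le k$, and take
$$\ell_{A,i}=\binom kd^{-1/2}W_i\sum_{I\subseteq A,\,|I|=d}\ \prod_{l\in I}W_l .$$
Parity constructions also appear in arXiv:2612.41595. Here $R=0$, and orthogonality gives $\mathrm Ev_j=\binom kd/\binom jd$ and $\mathrm EL^2=\binom kd/\binom n{d+1}$. Hence $\bar V=1$, $\bar C\to\tau^d$, and $\mathrm EL^2=(d+1)\bar C/n$. Moreover,
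$$\mathrm EL^2\sum_j\frac1{\mathrm Ev_j}=1-\binom k{d+1}\Big/\binom n{d+1}\ \ge\ 1-(k/n)^{d+1}.$$
For large $d$, the variance term of Theorem 1, evaluated at the expected $v_j$, is therefore almost exactly the true variance.

## 4 Evaluation of gene signatures

### 4.1 Prediction with censored outcomes

Let $X_i$ be the gene expressions, $Y_i$ the observed time and $\delta_i$ the event indicator. Any procedure, for example screening followed by a tuned bridge estimator, may be used to build a classifier $g_A$ with value $1$ for high risk and $-1$ for low risk. Every step, including standardization and the choice of cutoff, must use the training set only.

Let $\hat\Lambda_{A^c}$ be the Nelson–Aalen estimator from the testing set, and put
$$\ell_{A,i}=\{\delta_i-\hat\Lambda_{A^c}(Y_i)\}\,g_A(X_i).$$
Then $\sum_{i\notin A}\ell_{A,i}$ is twice the observed minus expected number of events in the high risk group. So $L$ is proportional to the average signed logrank numerator.

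**Corollary 1** *Suppose that the $(X_i,Y_i,\delta_i)$ are independent and identically distributed, $X_i$ is independent of $(Y_i,\delta_i)$, and $m\ge2$. Then Theorems 1 and 2 and Proposition 1 hold for these scores with $R=0$ and $K=1+\log m$.*

This is the null hypothesis that permutation of the outcomes imitates. The test is valid for any number of genes and any amount of censoring, and it requires no permutations.

### 4.2 The role of stability

The following example shows the gain when many genes have weak effects. Let $W_i$ have $p$ independent $N(\beta/\sqrt m,1)$ coordinates, where $\beta>0$ is fixed, $p\to\infty$ and $k/n\to\tau$. The learner selects the gene with the largest training sum, and $\ell_{A,i}$ is the sign of that coordinate of $W_i$. Then $K=V=1$ and $\sqrt mR\to\beta'=\beta\sqrt{2/\pi}$.

Let $o_g$ be the occurrence index of gene $g$, that is, the fraction of the training sets omitting a given subject that select it. Then
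$$\mathrm EC\le\mathrm E\sum_go_g^2+R^2 .$$
The first term is the probability that two training sets select the same gene, and it tends to zero. Indeed, the two standardized training sums of a gene have correlation $r=|A\cap A'|/k$, which tends to $\tau$ in probability. Take $\tau<\tau'<1$ and $z^2=(1+\tau')\log p$. Both maxima exceed $z$ with probability tending to one, while the chance that some gene exceeds $z$ twice is at most $p\exp\{-z^2/(1+r)\}\to0$.

Hence $C\to0$ in probability. Since $\Psi(0+)=\infty$, Theorem 2 gives $\sqrt mL\to\beta'$ in probability. Fix $t\in(0,\beta')$ and choose $c$ with $\Psi(c)t^2/2>\log(1/\alpha)$. Reject when $\sqrt mL\ge t$ and $C\le c$. For large $n$ this test has level $\alpha$ in every problem with $K=1$ and $R=0$, and its power in the example tends to one.

In contrast, a single-partition $z$-test has limiting power $\Phi(\beta'-z_\alpha)$, where $z_\alpha$ is the upper normal quantile. By Markov's inequality, the doubled median $p$-value has limiting power at most $2\Phi(\beta'-z_{\alpha/2})$. Both quantities are close to $\alpha$ when $\beta$ is small.

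## 5 Asymptotic properties

We now show that the exponent (4) is exact. We work in the following moderate deviation range.

(A3) As $n\to\infty$, $k/n\to\tau\in(0,1)$, $t=t_n\to\infty$, $K=K_n\to\infty$ and $Kt/\sqrt n\to0$.

Both $t$ and $K$ may grow arbitrarily slowly.

**Theorem 4** *Suppose that (A3) holds and fix $c\in(0,1]$. Then*
$$\sup P\{\sqrt m(L-R)\ge t,\ V\le1,\ C\le c\}=\exp\{-(1+o(1))\Psi(c)t^2/2\},$$
*where the supremum is over all data distributions and scores satisfying (A1) and (A2). The same formula holds if the supremum is restricted to identically distributed subjects and scores with all $\mu_{A,i}=0$.*

The learners used for the lower bound search many blocks of pure noise genes. They select one block by its training sum of squares and fit a linear score on it.

Theorem 4 leaves open whether some other use of the scores could do better. Call a test *score based of level $\alpha$* if it has two properties. First, it draws training sets from any joint distribution, independently of the data, and sees only these sets and their scores. Second, it rejects with probability at most $\alpha$ whenever (A1) and (A2) hold and all $\mu_{A,i}=0$.

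Consider the following random effects alternative with $N$ genes and fixed $\kappa>0$. Draw $\beta$ from the normal distribution with mean zero and covariance $\kappa I_N/n$. Given $\beta$, let the $W_i$ be independent normal vectors with mean $\beta$ and covariance $I_N$. Let $a_A$ be the unit vector along $\sum_{l\in A}W_l$, and let $\ell_{A,i}=[\langle a_A,W_i\rangle]_K$, where $[\cdot]_K$ denotes truncation to $[-K,K]$. Define
$$c_\kappa=\frac{\tau(1+\kappa)}{1+\tau\kappa},\qquad t_N^2=\frac{N\tau\theta\kappa^2}{1+\tau\kappa}. \tag{5}$$
Lemma 2 in the Appendix shows that $\sqrt mL/t_N\to1$, $V\to1$ and $C\to c_\kappa$ in probability. As $\kappa$ varies over $(0,\infty)$, $c_\kappa$ covers $(\tau,1)$.

**Theorem 5** *In this model, suppose that (A3) holds with $t=t_N$, and fix $\varepsilon\in(0,1)$. Power is averaged over $\beta$.*

- **i.** *If $\log(1/\alpha)\ge(1+\varepsilon)\Psi(c_\kappa)t^2/2$, every score based test of level $\alpha$ that uses $\exp\{o(t^2)\}$ training sets has power tending to zero.*
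- **ii.** *If $\log(1/\alpha)\le(1-\varepsilon)\Psi(c_\kappa)t^2/2$, the test of Sect. 3.1 with $n^2$ independent pairs and suitable deterministic $\lambda_j$ has power tending to one.*

When $t^2/\log n\to\infty$, the test in part (ii) belongs to the class in part (i). The threshold is then exact, although that test uses only first and second moments of the scores.

## 6 Discussions

Low reproducibility of a gene list is usually regarded as an obstacle to evaluating it. For average predictive performance, it can be an advantage, because different fits extract different information from the same held-out subjects. Theorem 1 quantifies this for every learner. Theorem 4 shows that the gain certified by $V$ and $C$ alone is logarithmic in $V/C$. Theorem 3 shows that, for symmetric learners and identically distributed subjects, the whole sequence $v_j$ gives a nearly linear gain in the leading variance term. This is a reason to draw training sets in pooled pairs.

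There are several limitations. The target $R$ describes rules trained on $k$ subjects, not the rule refitted on all $n$. Our optimality results concern the exponent at small levels, and the bounds may be conservative at conventional levels and sample sizes. We have not studied them numerically. Sharpness is proved over all bounded scores, and not for dichotomized logrank scores or the bridge estimator in particular. Finally, Corollary 1 does not cover censoring that depends on the genes.

## Appendix: Proofs

**Lemma 1** *Let $f$ be a function on the $k$-subsets of a set of size $n'>k$. For a subset $D$ of size $j\ge k$, let $\bar f(D)$ be the average of $f$ over the $k$-subsets of $D$. Under uniform sampling,*
$$\operatorname{var}\bar f\le\frac{k(n'-j)}{j(n'-k)}\operatorname{var}f .$$

**Proof of Lemma 1** This is a classical spectral bound, which we derive from the commutation relation for subsets (see Stanley 2013). Let $\mathcal H_r$ be the space of functions on $r$-subsets that sum to zero, with the counting inner product. For $|D|=r+1$, let $Uf(D)$ be the sum of $f$ over the $r$-subsets of $D$. Then $U$ maps $\mathcal H_r$ into $\mathcal H_{r+1}$, and its adjoint maps $\mathcal H_{r+1}$ into $\mathcal H_r$. Direct counting gives $U^*U-UU^*=(n'-2r)I$ on $\mathcal H_r$.

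Let $q_r$ be the squared norm of $U$ on $\mathcal H_r$. Then $q_0=0$ and $q_r\le q_{r-1}+n'-2r$, so $q_r\le r(n'-r-1)$ for $r<n'$. Passing from sums to averages, one step from size $r$ to size $r+1$ multiplies the variance by at most
$$\frac{q_r\binom{n'}r}{(r+1)^2\binom{n'}{r+1}}\le\frac{r(n'-r-1)}{(r+1)(n'-r)} .$$
The product over $r=k,\ldots,j-1$ telescopes to the stated factor. ∎

**Proof of Theorem 1, part (i)** The function $\{z-\log(1+z)\}/z^2=\int_0^1s(1+sz)^{-1}ds$ decreases on $(-1,\infty)$. Comparing $z=\lambda y$ with $z=-\lambda K$ gives the inequality of Fan et al. (2015):
$$\exp\{\lambda y-\psi(\lambda)y^2\}\le1+\lambda y,\qquad y\ge-K,\quad 0\le\lambda<1/K. \tag{6}$$

Fix an ordering of the subjects. Let $D_j$ contain the first $j$ subjects and let $i_j$ be the next one. Put $H_j=h_{D_j,i_j}$, which is a function of $W_{D_{j+1}}$. By (A1) and (A2),
$$\bar H_j:=\mathrm E(H_j\mid W_{D_j})=\operatorname*{ave}_{A\subseteq D_j}\mu_{A,i_j}.$$
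By (6),
$$\mathrm E\big[\exp\{\lambda_j(H_j-\bar H_j)-\psi(\lambda_j)H_j^2\}\mid W_{D_j}\big]\le e^{-\lambda_j\bar H_j}(1+\lambda_j\bar H_j)\le1 .$$
Successive conditioning yields
$$\mathrm E\exp\Big[\sum_j\{\lambda_j(H_j-\bar H_j)-\psi(\lambda_j)H_j^2\}\Big]\le1. \tag{7}$$

Now let the ordering be uniform. If $A$ is a uniform $k$-subset of $D_j$, then $(A,i_j)$ is uniform among all pairs with $i\notin A$. The averages of $H_j$, $\bar H_j$ and $H_j^2$ over orderings are therefore $L$, $R$ and $v_j$. Averaging (7) over orderings and applying Jensen's inequality proves (1). ∎

**Proof of Theorem 1, part (ii)** Take $\lambda_j=u/(b_j+Ku)$ and put $z_j=Ku/b_j$. Then
$$\lambda_ju-\psi(\lambda_j)b_j=\frac{b_j}{K^2}\{z_j-\log(1+z_j)\}\ge\frac{b_j}{K^2}\,\frac{z_j^2}{2(1+z_j)}=\frac{u^2}{2(b_j+Ku)} .$$
Apply Markov's inequality to (1). ∎

**Proof of Theorem 2** For each $i$, apply Lemma 1 to $A\mapsto\ell_{A,i}$ on the other $n-1$ subjects. Averaging over $i$ gives $v_j-C\le\rho_j(V-C)$. Since $0\le\rho_j\le1$, the event in (3) implies $v_j\le v\{c+(1-c)\rho_j\}$ for all $j$. Now use (2). ∎

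**Proof of Proposition 1** For pooled pairs, $\mathrm E^*T=\lambda_+L-\sum_j\psi(\lambda_j)v_j$. For independent pairs, a given subject lies outside both sets with probability $(m/n)^2$, so
$$\mathrm E^*T=\lambda_+L-\sum_j\psi(\lambda_j)\{\rho_jV+(1-\rho_j)C\}. \tag{8}$$
By Theorem 2 this is at most the pooled value. The factors of $e_B$ are positive and conditionally independent. Thus $\mathrm E^*e_B=(1+\mathrm E^*T/B)^B\le\exp(\mathrm E^*T)$, and (1) gives the first claim.

For the second claim, use $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, and note that the conditional variance of $B^{-1}\sum_bT_b$ is at most $\mathrm E^*T^2/B$. ∎

**Proof of Theorem 3, part (i)** Fix $r$ and put $j=n-r\ge k+1$. For $|D|=j$ and $i\notin D$, define
$$\tilde L_D=\operatorname*{ave}_{l\in D}h_{D\setminus\{l\},l},\qquad \ell'_{D,i}=h_{D,i}-\tilde L_D .$$
The scores $\ell'$ satisfy (A2) with training size $j$, testing size $r$ and $K=1$. Because $\tilde L_D$ depends on $W_D$ only, their averages satisfy $L'-R'=L-R$.

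Jensen's inequality gives $\operatorname{ave}_D(\tilde L_D-L)^2\le s_{j-1}$. Hence the mean square of the new scores obeys
$$V'\le(\sqrt{s_j}+\sqrt{s_{j-1}})^2\le4s_{n-1-r},$$
and also $V'\le1$. Apply (2) to $\pm\ell'$ with all thresholds equal to $b$. This gives
$$P\{|L-R|\ge\sqrt{2bx/r}+2x/r,\ V'\le b\}\le2e^{-x}.$$

Take a union bound over $r$ and over $b=2^{-l}$, $0\le l\le\lceil\log_2m\rceil$. The total probability is at most $\alpha$. The smallest such $b\ge V'$ is at most $8s_{n-1-r}+1/m$. Since $x\ge2$, we have $\sqrt{2x/(mr)}\le x/r$. Together with $|L-R|\le1$, this proves the claim. ∎

**Proof of Theorem 3, part (ii)** Given $W_i$, the variable $h_{D,i}$ is a U-statistic of order $k$ in $j=|D|$ observations. The variance formula of Hoeffding (1948) gives
$$\sigma_j^2:=\operatorname{var}(h_{D,i})=\sum_{d=0}^kw_d\binom kd\Big/\binom jd ,$$
where the $w_d\ge0$ do not depend on $j$, and $w_0=\operatorname{var}\{\mathrm E(\ell_{A,i}\mid W_i)\}$. Each term is log-convex in $j$, so the sum is log-convex by Hölder's inequality. Also $s_j\le\operatorname{ave}(h_{D,i}-\mathrm E\ell_{A,i})^2$. Therefore
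$$\mathrm Es_{n-1-r}\le\sigma^2_{n-1-r}\le\bar C(\bar V/\bar C)^{r/(m-1)} .$$

If $G\le m-1$, choose $r$ in the grid with $(m-1)/(2G)<r\le(m-1)/G$. Then $\mathrm Es_{n-1-r}\le e\bar C$ and $1/r\le4G/m$. The bound follows from Jensen's inequality and $8\sqrt e<14$. If $G>m-1$, the stated bound exceeds one and there is nothing to prove. ∎

**Proof of Corollary 1** Condition on all outcomes and take $W_i=X_i$. The $X_i$ remain independent, with common law $P_X$. The residuals $\delta_i-\hat\Lambda_{A^c}(Y_i)$ become constants, bounded in absolute value by $\sum_{l\le m}1/l\le1+\log m$. They sum to zero over $i\notin A$. Since $\mu_{A,i}$ is the $i$th residual times $\int g_A\,dP_X$, we have $R=0$. The conditional bounds then also hold unconditionally. ∎

For the lower bounds we allow any fixed $\kappa>-1$ with $\kappa\ne0$ in (5). Then $c_\kappa$ covers $(0,1)\setminus\{\tau\}$. Let $I(y)=(y-1-\log y)/2$. Substituting $c_\kappa-\tau=\tau\theta\kappa/(1+\tau\kappa)$ and $1-c_\kappa=\theta/(1+\tau\kappa)$ into (4) gives
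$$\Psi(c_\kappa)t_N^2/2=N\{I(1+\kappa)-I(1+\tau\kappa)\}. \tag{9}$$

Let $Q$ be the law of an $n\times N$ matrix, with rows $W_i$, whose columns are independent centered normal vectors with covariance $I_n+\kappa\mathbf 1\mathbf 1'/n$. Put
$$U_A=k^{-1/2}\sum_{l\in A}W_l,\qquad a_A=\operatorname{sgn}(\kappa)\frac{U_A}{\|U_A\|},\qquad \ell_{A,i}=[\langle a_A,W_i\rangle]_K. \tag{10}$$
For $\kappa>0$ this is the model of Theorem 5.

**Lemma 2** *Suppose that (A3) holds with $t=t_N$. Under $Q$, $\sqrt mL/t_N\to1$, $V\to1$ and $C\to c_\kappa$ in probability.*

**Proof of Lemma 2** Given the rows in a set $D$, the remaining rows are jointly normal. They have common mean $\nu_D=\gamma\sum_{l\in D}W_l$, and their columns are independent with covariance $I+\gamma\mathbf 1\mathbf 1'$, where
$$\gamma=\kappa/(n+|D|\kappa)=O(1/n).$$
These covariance matrices have bounded eigenvalues, and $\mathrm E\|\nu_D\|^4=O(N^2/n^2)\to0$. In particular, $\mathrm E\ell_{A,i}^4=O(1)$. We use the Gaussian Poincaré inequality: a $b$-Lipschitz function of a normal vector has variance at most $b^2$ times the largest eigenvalue of the covariance.

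First take $D=A$. Since $\|U_A\|^2/N\to1+\tau\kappa$ in probability,
$$\sqrt m\langle a_A,\nu_A\rangle=\frac{|\kappa|\sqrt{mk}\,\|U_A\|}{n+k\kappa}=t_N\{1+o_p(1)\}.$$
Let $\xi$ be centered normal with variance $1+\gamma$. The function $y\mapsto\mathrm E[y+\xi]_K$ vanishes at zero, and its derivative lies in $[0,1]$ and tends to one uniformly on $|y|\le1$. So $\sqrt mL_A$ has conditional mean $t_N\{1+o_p(1)\}$. Its conditional variance is $O(1)$, and its second moment is $O(N)$. It follows that $\sqrt mL_A/t_N\to1$ in $L^1$. Averaging over $A$ proves the first limit.

Next draw $A$ and $A'$ independently and take $D=A\cup A'$. Then $|A\cap A'|/n\to\tau^2$ and $|D^c|/n\to\theta^2$ in probability. Corresponding coordinates of $U_A$ and $U_{A'}$ have covariance $|A\cap A'|/k+\kappa k/n\to\tau(1+\kappa)$. The law of large numbers over the $N$ columns gives $\langle a_A,a_{A'}\rangle\to c_\kappa$ in probability.

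Since $K\to\infty$ and $\|\nu_D\|=o_p(1)$, for $i\notin D$ we have
$$\mathrm E(\ell_{A,i}\ell_{A',i}\mid W_D)=\langle a_A,a_{A'}\rangle+o_p(1).$$
The statistic $nm^{-2}\sum_{i\notin D}\ell_{A,i}\ell_{A',i}$ has conditional variance $O(K^2/n)\to0$ and is bounded in $L^2$. It therefore tends to $c_\kappa$ in $L^1$, and so does its mean given the data, which is $C$. The same argument with $A'=A$ and normalization $1/m$ gives $V\to1$. ∎

The next lemma reproduces this behavior under a null model. The cost is (9), which is asymptotically the information in all $n$ subjects minus the information in the training set.

**Lemma 3** *Suppose that (A3) holds with $t=t_N$, and fix $\varepsilon>0$. There is a law $P$ of independent and identically distributed subjects, and there are scores $\tilde\ell$ satisfying (A2) whose conditional means under $P$ are zero. There is also a second law $\tilde Q$ for the data with the following properties.*

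- **a.** *Under $\tilde Q$, the scores $\tilde\ell$ can be coupled with the scores $\ell$ of Lemma 2 so that, for some $\eta'>0$, all large $n$ and each $A$, they agree at every $i\notin A$ with probability at least $1-e^{-\eta'N}$.*
- **b.** *The three limits of Lemma 2 hold for $\tilde\ell$ under $\tilde Q$.*
- **c.** *Uniformly over functions $\phi$ of the data with values in $[0,1]$,*
$$\mathrm E_P\phi\ge\{\mathrm E_{\tilde Q}\phi-o(1)\}\exp\{-(1+\varepsilon)\Psi(c_\kappa)t_N^2/2\}.$$

**Proof of Lemma 3** Let $J=[1+\tau\kappa-\eta,\,1+\tau\kappa+\eta]$ and $I_\eta=\min_JI$. Take $\eta>0$ so small that $J\subset(0,\infty)\setminus\{1\}$ and $I_\eta>\eta$. Give each subject
$$M=\lceil\exp\{N(I_\eta-\eta)\}\rceil$$
blocks of $N$ coordinates. Under $P$, all coordinates are independent standard normal variables.

The learner selects the first block whose training statistic satisfies $\|U_A\|^2/N\in J$, or block 1 if there is none. The scores $\tilde\ell$ are given by (10) on the selected block. By symmetry, their conditional means under $P$ vanish. Under $\tilde Q$, one uniformly chosen block has law $Q$ and the other blocks remain independent standard normal. Let $\ell$ be given by (10) on that distinguished block.

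By the Chernoff bound for a $\chi^2_N$ variable, a standard normal block meets the selection condition with probability at most $e^{-NI_\eta}$. So the probability that any of the other $M-1$ blocks meets it is at most $e^{-\eta N}$. In the distinguished block, $\|U_A\|^2/(1+\kappa k/n)$ is $\chi^2_N$, so the condition fails with exponentially small probability. This proves (a).

Given the training rows of all blocks, the testing rows of the selected block are either standard normal or distributed as in the proof of Lemma 2. Thus $\mathrm E\tilde\ell_{A,i}^4=O(1)$ and $\mathrm E(m^{-1/2}\sum_{i\notin A}\tilde\ell_{A,i})^2=O(N)$. By (a) and the Cauchy–Schwarz inequality, replacing $\ell$ by $\tilde\ell$ changes $\sqrt mL/t_N$, $V$ and $C$ by $o(1)$ in $L^1$. This proves (b).

Let $S_g$ be $n^{-1/2}$ times the sum of all rows of block $g$. Then $d\tilde Q/dP=M^{-1}\sum_gF_g$, where
$$F_g=(1+\kappa)^{-N/2}\exp\Big\{\frac{\kappa\|S_g\|^2}{2(1+\kappa)}\Big\}.$$
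Under $\tilde Q$, the distinguished block has $\log F_g=NI(1+\kappa)+o_p(N)$. Every other $F_g$ has mean one, so together they contribute $O_p(1)$ to the likelihood ratio. Put
$$y=N\{I(1+\kappa)-I_\eta+2\eta\}.$$
Because $1+\tau\kappa$ lies between $1$ and $1+\kappa$, we have $y\ge2\eta N$. It follows that $\tilde Q(d\tilde Q/dP>e^y)\to0$, and hence $\mathrm E_P\phi\ge e^{-y}\{\mathrm E_{\tilde Q}\phi-o(1)\}$. By (9), $y\le(1+\varepsilon)\Psi(c_\kappa)t_N^2/2$ when $\eta$ is small enough. This proves (c). ∎

**Proof of Theorem 4** The upper bound follows from (3) with $v=1$ and $u=t/\sqrt m$, since $Ku\to0$.

For the lower bound, fix $\varepsilon>0$ and $\kappa\ne0$ with $c_\kappa<c$. Choose $N$ so that $t_N/t\to1+\varepsilon$. Divide the scores $\tilde\ell$ of Lemma 3 by $\sqrt{1+\varepsilon}$. By Lemma 3(b), the event $\{\sqrt mL\ge t,\ V\le1,\ C\le c\}$ has $\tilde Q$-probability tending to one. Under $P$ we have $R=0$, and Lemma 3(c) shows that the event has $P$-probability at least
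$$\exp[-\{(1+\varepsilon)^3+o(1)\}\Psi(c_\kappa)t^2/2].$$
Let $\varepsilon\downarrow0$ and $c_\kappa\uparrow c$, and use the continuity of $\Psi$. ∎

**Proof of Theorem 5, part (i)** Apply the test to the scores $\tilde\ell$ of Lemma 3, constructed with $\varepsilon/2$. Let $\phi$ be its rejection probability given the data. The test uses $e^{o(N)}$ training sets chosen independently of the data. By Lemma 3(a) and a union bound, $\mathrm E_{\tilde Q}\phi$ differs by $o(1)$ from the power in the random effects model. Since $\mathrm E_P\phi\le\alpha$, Lemma 3(c) bounds this power by
$$\alpha\exp\{(1+\varepsilon/2)\Psi(c_\kappa)t^2/2\}+o(1)\to0 .\qquad∎$$

**Proof of Theorem 5, part (ii)** Put $u=t/\sqrt m$, $b_j=c_\kappa+(1-c_\kappa)\rho_j$ and $\lambda_j=u/(b_j+Ku)$. Uniformly in $j$, $\lambda_j\sim u/b_j$ and $\psi(\lambda_j)\sim u^2/(2b_j^2)$. By (8) and Lemma 2,
$$\mathrm E^*T=\{1+o_p(1)\}\sum_j\frac{u^2}{2b_j}=\{1+o_p(1)\}\Psi(c_\kappa)t^2/2 .$$
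Moreover, $\Gamma=O(Kt\sqrt n+K^2t^2)=o(n)$. With $B=n^2$, Proposition 1 shows that the test has level $\alpha$ for large $n$ and that $\log e_B-\mathrm E^*T\to0$ in probability. Hence $e_B\ge1/\alpha$ with probability tending to one. ∎

## References

Austern M, Zhou W. Asymptotics of cross-validation. 2020; arXiv:2001.11111.

Bayle P, Bayle A, Janson L, Mackey L. Cross-validation confidence intervals for test error. Adv Neural Inf Process Syst 2020;33.

Blum A, Kalai A, Langford J. Beating the hold-out: bounds for K-fold and progressive cross-validation. Proc 12th Conf Comput Learn Theory 1999:203–208.

Bühlmann P, Yu B. Analyzing bagging. Ann Stat 2002;30:927–961.

Fan X, Grama I, Liu Q. Exponential inequalities for martingales with applications. Electron J Probab 2015;20(1):1–22.

Fava B. Training and testing with multiple splits: a central limit theorem for split-sample estimators. 2025; arXiv:2511.04957.

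Gasparin M, Wang R, Ramdas A. Combining exchangeable p-values. Proc Natl Acad Sci USA 2025;122.

Guo FR, Shah RD. Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. J R Stat Soc B 2025;87:256–286.

Hoeffding W. A class of statistics with asymptotically normal distribution. Ann Math Stat 1948;19:293–325.

Hoeffding W. Probability inequalities for sums of bounded random variables. J Am Stat Assoc 1963;58:13–30.

How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. Preprint, arXiv:2612.42377.

Howard SR, Ramdas A, McAuliffe J, Sekhon J. Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann Stat 2021;49:1055–1080.

Huang J, Ma S. Variable selection in the accelerated failure time model via the bridge method. Lifetime Data Anal 2010;16:176–195.

Luedtke AR, van der Laan MJ. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. Ann Stat 2016;44:713–742.

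Maurer A, Pontil M. Empirical Bernstein bounds and sample variance penalization. Proc 22nd Conf Learn Theory 2009.

Meinshausen N, Meier L, Bühlmann P. p-values for high-dimensional regression. J Am Stat Assoc 2009;104:1671–1681.

Michiels S, Koscielny S, Hill C. Prediction of cancer outcome with microarrays: a multiple random validation strategy. Lancet 2005;365:488–492.

Nachum I, Urbanke R, Weinberger T. The structure of cross-validation error: stability, covariance, and minimax limits. 2025; arXiv:2511.03554.

Nadeau C, Bengio Y. Inference for the generalization error. Mach Learn 2003;52:239–281.

Stanley RP. Algebraic combinatorics: walks, trees, tableaux, and more. New York: Springer; 2013.

The variance of cross-validation in the proportional regime: exact laws and critical learners. Preprint, arXiv:2612.41595.

Wager S. Sequential validation of treatment heterogeneity. 2024; arXiv:2405.05534.

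Waudby-Smith I, Ramdas A. Estimating means of bounded random variables by betting. J R Stat Soc B 2024;86:1–27.
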